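# Ad auctions and cascade model: how far quality scores can repair the GSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cascade model with ad- and position-dependent externalities, the Generalized Second Price auction (GSP) with $K$ slots can lose a factor $K$ of the social welfare. We ask how much of this loss can be removed by changing only the quality scores, that is, by weighting each bid with a function of the ad's known continuation probability. For every sequence of slot prominences, we find a score whose worst-case welfare under truthful bids is exactly optimal among deterministic, slot-independent scores. Without overbidding, and in the worst case over the prominences, the best achievable Price of Anarchy (PoA) is $\Theta(\sqrt K)$ for such scores. It is $\Theta(K^{1/3})$ if the score may vary with the slot, and $\Theta(\log K)$ if it is instead drawn at random and announced before bidding. The upper bounds cover Bayes–Nash equilibria with correlated values. No deterministic, truthful, individually rational mechanism with nonnegative payments has a PoA of smaller order than $K^{1/3}$.

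## 1 Introduction

A sponsored search auction typically multiplies each bid by a *quality score*, displays the ads in the resulting order, and charges each advertiser the least bid that keeps her slot. Changing the scores is routine for a search engine, while changing the auction format is costly. When the GSP is found to be inefficient, it therefore matters whether the fault lies with the format or with the scores.

If clicks depend only on an ad and its position, the PoA of the GSP without overbidding is a small constant (Caragiannis et al. 2015). In the *cascade model*, an ad may also make the user stop reading (Aggarwal et al. 2008; Kempe and Mahdian 2008). Giotis and Karlin (2008) showed that the loss at equilibrium can then be linear in the number $K$ of slots. Farina and Gatti (2016; 2017) consider the *ad/position-dependent cascade* (APDC), in which both ads and slots drive users away. They show a PoA of at least $K$ and advocate the Vickrey–Clarke–Groves mechanism (VCG). Their algorithms repeatedly sort the ads by indices of the form $qv/(1-xc)$, where $q$, $v$ and $c$ are an ad's quality, value and continuation probability. The GSP that they analyze, however, ignores $c$.

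The closest work to ours is by Roughgarden and Tardos (2012). They obtain constant PoA bounds for variants of the GSP that take $c$ into account, in the cascade model without slot-dependent prominences. Cascade-aware weights are also studied by Gomes, Immorlica and Markakis (2009) and by Thompson and Leyton-Brown (2014). With arbitrary prominences, constant-factor allocation algorithms exist (Kempe and Mahdian 2008; Gatti and Rocco 2013; Brubach et al. 2019), but they optimize over all the ads jointly. We know of no work that asks for the best quality score in the APDC.

**Original contributions.** For every sequence of prominences, we show that an optimal deterministic, slot-independent score has the form $qv/(1-xc)$, and we give its approximation ratio exactly. Its PoA is within a factor $e/(e-1)$ of the best in that class. We then determine how much is gained by varying the score across slots, or by randomizing it. The table gives the guarantees of the best score of each kind, for the worst prominences and without overbidding. The linear loss in its first row was known.

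| The weight depends on | Ratio under truthful bids | PoA |
|---|---|---|
| nothing (usual GSP) | $K$ | $\Theta(K)$ |
| $c$ | $\frac12\sqrt K+O(1)$ | $\Theta(\sqrt K)$ |
| $c$ and the slot | $\Theta(K^{1/3})$ | $\Theta(K^{1/3})$ |
| $c$ and a public random draw | $\Theta(\log K)$ | $\Theta(\log K)$ |

Even scores that are both slot-dependent and random have ratio $\Omega(\log K/\log\log K)$ for some prominences. The $K^{1/3}$ lower bound on the PoA extends to all deterministic, truthful, individually rational mechanisms with nonnegative payments. On the other hand, if the slots' continuation factors do not increase down the page, one explicit score has ratio at most $2$.

## 2 Problem formulation

An APDC auction consists of the following elements:

- There are $K\ge2$ slots and $N\ge K$ ads.
- Ad $a$ has a public quality $q_a\in[0,1]$, a public continuation probability $c_a\in[0,1]$, a private value per click $v_a\ge0$, and a bid $b_a\ge0$.
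- Slot $s<K$ has a public factor $\lambda_s\in(0,1]$. We put $\lambda_s=0$ for $s\ge K$.
- The *prominence* of position $s$ is $\Lambda_s=\lambda_1\cdots\lambda_{s-1}$. Thus $\Lambda_1=1$, and $\Lambda_s=0$ for $s>K$.

We write $L_m=\Lambda_1+\dots+\Lambda_m$, with $L_0=0$ and $L=L_K$.

An allocation is a sequence $(a_1,a_2,\dots)$ of distinct ads. Let $C_s=\prod_{t<s}c_{a_t}$. The *reach* of $a_s$ is $\Lambda_sC_s$, and its click-through rate is $q_{a_s}\Lambda_sC_s$. The social welfare is
$$\mathrm{SW}=\sum_s q_{a_s}v_{a_s}\Lambda_sC_s,$$
and $\mathrm{OPT}(\mathbf v)$ is its maximum over all allocations.

**Definition 1.** A *scoring rule* is a list of weight functions $w_1,\dots,w_K:[0,1]\to(0,\infty)$, which may depend on the prominences. For $s=1,\dots,K$ in turn, slot $s$ goes to the remaining ad with the highest *score* $q_ab_a/w_s(c_a)$. Ties go to the lowest index. For each click, the winner pays the bid at which she would tie with the best other remaining ad, or $0$ if there is none.

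**Definition 2.** A rule is *static* if $w_1=\dots=w_K=w$. A *randomized* rule is a distribution over rules. The draw is independent of the ads and their values, and is announced before bidding.

The static rule $w\equiv1$ is the usual GSP. Farina and Gatti (2016) charge an ad whether or not it is seen; we use the customary price per click.

**Definition 3.** For given prominences, the *ratio* of a rule is the supremum of $\mathrm{OPT}/\mathbb E[\mathrm{SW}]$ over all sets of ads and all values, when bids are truthful.

**Definition 4.** An equilibrium is *conservative* if $b_a\le v_a$ always holds in it. The *PoA* is the supremum of $\mathbb E[\mathrm{OPT}]/\mathbb E[\mathrm{SW}]$ over all sets of ads, all joint distributions of values with finite means, and all conservative Bayes–Nash equilibria. The *pure PoA* is the same supremum for fixed values and pure Nash equilibria, one for each draw.

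The pure PoA is at most the PoA. We prove lower bounds on the former and upper bounds on the latter.

We write $x_a(\mathbf b)$ for the click-through rate of ad $a$ at bids $\mathbf b$. Under a scoring rule it is nondecreasing in $b_a$. Hence the payments of Myerson (1981) turn the rule into a dominant strategy incentive compatible (DSIC) and individually rational (IR) mechanism with the same ratio.

## 3 Inefficiency of scoring rules

All proofs are in the Appendix. The instances behind the lower bounds have $q_a=1$, so letting the weights depend on the quality as well would not help. We call an ad *blocking* if $c_a=0$ and *neutral* if $c_a=1$.

### Static rules analysis

Take $K$ neutral ads of value $1$ and one blocking ad of value $R>0$. If the blocking ad is in position $j$, the welfare is
$$f_j(R)=L_{j-1}+R\Lambda_j .$$
In particular, $f_1(R)=R$, and $f_j(R)=L$ for $j>K$. With $j$ ranging over $1,\dots,K+1$, define
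$$\rho(R)=\frac{\max_jf_j(R)}{\min_jf_j(R)},\qquad \rho^*=\min_{R>0}\rho(R),\qquad \kappa=\frac{L}{\min_jf_j(L)} .$$
The minimum $\rho^*$ exists because $\rho$ is continuous and $\rho(R)\ge\max\{R/L,L/R\}$.

**Theorem 1.** *The ratio and the pure PoA of a deterministic static rule $w$ are at least $\rho(w(0)/w(1))$, and hence at least $\rho^*$.*

Theorem 5 will show that the ratio $\rho^*$ is attained. The next lemma estimates it.

**Lemma 1.**

1. *$\kappa\le\rho^*\le\rho(L)\le\kappa+1$.*
2. *$\kappa\le\min\{K/L,\ (\sqrt K+1)/2\}$, and for every $K$ some prominences give $\kappa>\sqrt K/2$.*
3. *If $\lambda_1\ge\lambda_2\ge\cdots$, then $\kappa=1$.*

The bad prominences describe a population in which most users leave after the first slot, while a few are willing to read the entire page.

### Slot-dependent rules analysis

**Theorem 2.** *For every $K$ there are prominences under which:*

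1. *every deterministic scoring rule has ratio and pure PoA at least $(K/4)^{1/3}$;*
2. *every deterministic DSIC and IR mechanism with nonnegative payments has pure PoA at least $(K/4)^{1/3}$.*

The second part places no limit on the form or the running time of the mechanism. By this measure, exact welfare maximization is far from the best choice.

**Lemma 2.** *If $\lambda_1=1/2$ and $\lambda_2=\dots=\lambda_{K-1}=1$, the pure PoA of the VCG for the APDC is at least $(K+1)/8$.*

These two statements about DSIC mechanisms concern their worst conservative equilibrium, which may use weakly dominated bids. The truthful equilibrium of the VCG is, of course, optimal.

### Randomized rules analysis

**Theorem 3.** *If $\Lambda_s=1/\sqrt s$ for $s\le K$, every randomized static rule has ratio and pure PoA at least $\lfloor\log_{256}K\rfloor/15$.*

**Theorem 4.** *If $n\ge4$ is an integer and $K\ge n^{2n}$, there are prominences under which every randomized scoring rule, static or not, has ratio at least $n/26$.*

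Thus no scoring rule has a constant ratio for all prominences, although polynomial-time allocation algorithms do.

## 4 Algorithms

We present rules that match Theorems 1–3. Let $\eta=e/(e-1)<1.582$. For a deterministic rule, bids $\mathbf b$ and any value profile $\mathbf y$, define
$$I_a=\int_{b_a}^{\max\{b_a,y_a\}}x_a(z,\mathbf b_{-a})\,dz,\qquad \Phi(\mathbf b,\mathbf y)=\sum_a\bigl(b_ax_a(\mathbf b)+I_a\bigr).$$
The welfare under truthful bids is $\Phi(\mathbf v,\mathbf v)$. The next lemma relates $\Phi$ to equilibria. It adapts the deviation argument of Lucier and Paes Leme (2011) and the covering viewpoint of Hartline, Hoy and Taggart (2014).

**Lemma 3.** *In every conservative Bayes–Nash equilibrium, $\mathbb E[\Phi(\mathbf b,\mathbf v/\eta)]\le\mathbb E[\mathrm{SW}]$. Consequently, if $\mathrm{OPT}(\mathbf y)\le r\,\Phi(\mathbf b,\mathbf y)$ for all ads, $\mathbf b$ and $\mathbf y$, then the ratio is at most $r$ and the PoA is at most $\eta r$.*

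The proof uses only that the price per click lies between $0$ and the bid. The upper bounds below therefore also hold with Myerson payments.

### AFFINE–SCORE rule

For $R>0$, AFFINE–SCORE$(R)$ is the static rule
$$w(c)=c+R(1-c).$$

**Theorem 5.** *For all prominences, AFFINE–SCORE$(R)$ has ratio exactly $\rho(R)$, and its PoA lies between $\rho(R)$ and $\eta\rho(R)$.*

The reason is that an ad of value $w(c)$ behaves like a lottery between a neutral ad of value $1$ and a blocking ad of value $R$. The instances that define $\rho(R)$ are therefore the worst ones.

By Theorem 1, minimizing over $R$ gives a deterministic static rule with optimal ratio. Since $\rho(R)\ge L/R$ and $\rho(1)=L$, the best $R$ is at least $1$. The rule then sorts by $qb/(1-xc)$, where $x=1-1/R\in[0,1)$.

By Lemma 1, the simple choice $R=L$ is within an additive $1$ of optimal. Its ratio is at most $(\sqrt K+3)/2$ in general, and at most $2$ if the $\lambda_s$ are nonincreasing. The usual GSP is the case $R=1$, and its ratio is exactly $L$.

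### SLOT–SCORE rule

SLOT–SCORE penalizes a low continuation probability more heavily in less prominent slots:
$$w_s(c)=1+\frac{\sqrt L}{\Lambda_s}(1-c).$$
Its allocation and prices take $O(NK)$ arithmetic operations.

**Theorem 6.** *For all prominences, SLOT–SCORE has ratio at most $\sqrt L+2$ and PoA at most $\eta(\sqrt L+2)$. Using it when $L\le K^{2/3}$, and AFFINE–SCORE$(L)$ otherwise, gives ratio at most $K^{1/3}+2$ and PoA at most $\eta(K^{1/3}+2)$.*

This matches both parts of Theorem 2 up to a constant factor.

### RANDOM–SCORE rule

Let $n=\lfloor\log_2K\rfloor+1$. RANDOM–SCORE draws $R$ uniformly from $\{1,2,4,\dots,2^{n-1}\}$ and runs AFFINE–SCORE$(R)$. It does not need to know the prominences.

**Theorem 7.** *For all prominences, RANDOM–SCORE has ratio at most $2n$ and PoA at most $2\eta n$.*

## 5 Numerical evaluation

We evaluate the worst-case bounds on the ten-slot setting of Farina and Gatti (2016), who list
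$$(\lambda_1,\dots,\lambda_9)=(1,\ 0.71,\ 0.56,\ 0.53,\ 0.49,\ 0.47,\ 0.44,\ 0.44,\ 0.43).$$
Here $L\approx3.505$, so the usual GSP has ratio and pure PoA above $3.5$.

For $R=L$ we have $f_{j+1}-f_j=\Lambda_j(1-L(1-\lambda_j))$, which is positive only for $j=1$. Hence $\max_jf_j=L+1$ and $\min_jf_j=L$. Sorting by $qb/(1-xc)$ with $x=1-1/L\approx0.715$ therefore has ratio $1+1/L<1.29$ and PoA below $2.04$, for any number of ads with any parameters.

## 6 Conclusions and future work

Quality scores remove much of the inefficiency of the GSP in the APDC. Without overbidding, the worst-case PoA falls from order $K$ to $\sqrt K$, $K^{1/3}$ or $\log K$, depending on the freedom given to the score, and each of these orders is optimal in its class. With nonincreasing slot factors, one static score already gives a constant.

For rules that are both random and slot-dependent, the best ratio lies between $\Omega(\log K/\log\log K)$ and $O(\log K)$, and we have not closed this gap. Our PoA lower bound for randomized static rules also uses that the draw is announced. Hidden draws and the effect of the scores on revenue remain to be studied.

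# Appendix

Give each ad an independent coin, and say that ad $a$ *stops* with probability $1-c_a$. For a sequence of ads, let $J$ be the first position whose ad stops, with $J=\infty$ if there is none. At each position $s$ of the sequence,
$$\Pr[J\ge s]=C_s,\qquad \Pr[J=s]=C_s(1-c_{a_s}).$$
In particular,
$$\sum_sC_s(1-c_{a_s})\le1.\tag{1}$$
Reading a cascade as a random prefix is a known device; see, for example, Jiang, Gao and Cai (2026).

## A Inefficiency of scoring rules

All qualities in this section equal $1$.

### Static rules analysis

**Proof of Theorem 1.** Scale $w$ so that $w(1)=1$, put $R=w(0)$, and let $j\le K+1$ minimize $f_j(R)$. Take $K+1$ ads:

- ad $j$ is blocking and has value $R$;
- the other ads are neutral and have value $1$.

Under truthful bids all scores are $1$, so the welfare is $f_j(R)$. The optimum is at least $\max_if_i(R)$.

Truthful bidding is also an equilibrium. Whatever one ad bids, her $K$ rivals have score $1$, and one of them is still available at any slot she wins. Her price per click then equals her value, so every bid gives her utility $0$. ∎

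*Remark.* The bound $\rho^*$ on the ratio also holds for sorting by any function $F(q_ab_a,c_a)$ that is strictly increasing in its first argument. Let $\theta$ be the threshold value above which a neutral ad outranks a blocking ad of value $1$. If $\theta\in\{0,\infty\}$, the ratio is unbounded. Otherwise, give $j-1$ neutral ads values just above $\theta$ and the other $K-j+1$ values just below it. For the worst $j$, this yields a lower bound tending to $\rho(1/\theta)$.

**Proof of Lemma 1.** *Part 1.* Put $M=\max\{R,L\}$. Then $\max_jf_j(R)\ge M$, and $f_j(R)\le f_j(L)M/L$ for every $j$. Hence $\rho(R)\ge\kappa$.

Both summands of $f_i(L)=L_{i-1}+L\Lambda_i$ are at most $L$, so
$$f_i(L)\le L+\min\{L_{i-1},L\Lambda_i\}.$$
Moreover, $f_j(L)\ge L\Lambda_i$ for $j\le i$, and $f_j(L)\ge L_{i-1}$ for $j\ge i$. Thus $f_i(L)\le L+f_j(L)$ for all $i,j$, which gives $\rho(L)\le\kappa+1$.

*Part 2.* Let $2\le j\le K+1$ and $\ell=L_{j-1}\ge1$. Since $K\Lambda_j\ge L-\ell$ and $L\le K$,
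$$f_j(L)\ge\ell+\frac{L(L-\ell)}K\ge1+\frac{L(L-1)}K.$$
The last expression is also at most $f_1(L)=L$. Therefore
$$\frac1\kappa\ge\frac1L+\frac{L-1}K\ge\max\Bigl\{\frac LK,\ \frac{2\sqrt K-1}{K}\Bigr\}.$$
Both upper bounds follow, because $K/(2\sqrt K-1)\le(\sqrt K+1)/2$.

For the lower bound, take $\Lambda_2=\dots=\Lambda_K=1/(\sqrt K+1)$. Then $L=\sqrt K$ and $f_2(L)<2$.

*Part 3.* Nonincreasing factors give $\Lambda_{j+t-1}\le\Lambda_j\Lambda_t$ for $t\ge1$. Summing over $t$ gives $L-L_{j-1}\le L\Lambda_j$, that is, $f_j(L)\ge L=f_1(L)$. ∎

### Slot-dependent rules analysis

**Proof of Theorem 2.** Let $\delta=(2K)^{-1/3}$ and $\Lambda_2=\dots=\Lambda_K=\delta$. Note that
$$\delta^2K=\frac1{2\delta}=(K/4)^{1/3}.$$
Ad $1$ is blocking and has value $1$. Ads $2,\dots,K+1$ are neutral. We use the following value profiles:

- In profile $A$, every neutral ad has value $\delta$. Then $\mathrm{OPT}\ge\delta L\ge\delta^2K$. If no neutral ad receives clicks, the welfare is at most $1$.
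- In profile $B_a$, neutral ad $a$ has value $\delta$ and the other neutral ads have value $0$. Then $\mathrm{OPT}\ge1$. If ad $1$ is not in slot $1$, the welfare is at most $2\delta$.

It suffices to show that one of these two bad outcomes occurs.

*Part 1.* Suppose first that $w_1(1)/w_1(0)\ge\delta$. In profile $A$, ad $1$ wins slot $1$ under truthful bids. It also wins it under the bids $(1,0,\dots,0)$, which form an equilibrium. Indeed, ad $1$ has the top slot for free, and a neutral ad can get clicks only by taking slot $1$ at a price of at least $\delta$.

Suppose instead that $w_1(1)/w_1(0)<\delta$. In profile $B_2$, ad $2$ wins slot $1$ under truthful bids. It also wins it under the bids $(0,\delta,0,\dots,0)$, which form an equilibrium. Indeed, ad $2$ has the top slot for free. Ad $1$ has slot $2$ for free and would pay $\delta w_1(0)/w_1(1)>1$ for slot $1$. The ads of value $0$ cannot gain.

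*Part 2.* Suppose that some neutral ad $a$ receives clicks at the truthful bids of $B_a$. Then ad $1$ is not in slot $1$, and truthful bidding is the required equilibrium.

Otherwise, consider the values $A$ and the bids $(1,0,\dots,0)$. Ad $1$ is truthful and so plays a best response. A neutral ad $a$ pays nothing, by IR at value $0$ and nonnegativity of payments. Her utility is thus $\delta x_a\ge0$.

By DSIC, bidding $\delta$ is a best response for her. That bid produces the truthful bids of $B_a$, where she gets no clicks and has utility at most $0$. Hence $x_a=0$, and bidding $0$ is also a best response. So these bids form an equilibrium in which no neutral ad receives clicks. ∎

**Proof of Lemma 2.** Use the same ads, with the value $\delta$ replaced by $1/4$. In profile $B_a$, an allocation that gives clicks to $a$ has welfare at most $1/4+1/2<1$, so the VCG does not choose it. The argument of Part 2 then gives an equilibrium of welfare at most $1$ in profile $A$. The optimum there is at least $L/4=(K+1)/8$. ∎

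### Randomized rules analysis

We first show that the truthful allocation can be sustained in equilibrium. The bottom-up construction is of the kind used by Giotis and Karlin (2008).

**Lemma 4.** *If $c_a<1$ for all $a$, every deterministic static rule has a conservative pure equilibrium with the same allocation as under truthful bids.*

**Proof.** List the ads in their truthful order, with true scores $\sigma_1\ge\dots\ge\sigma_N$, continuation probabilities $c_s$ and reaches $r_s$. Put $\lambda_0=0$ and $\mu_s=\lambda_{s-1}c_s<1$. Let the $s$-th ad bid so that her score is $\beta_s$, where
$$\beta_{N+1}=0,\qquad\beta_s=(1-\mu_s)\sigma_s+\mu_s\beta_{s+1}.$$
By downward induction, $\beta_{s+1}\le\beta_s\le\sigma_s$. For $s<N$, the equality $\beta_s=\beta_{s+1}$ forces $\sigma_s=\sigma_{s+1}$. So the bids are conservative and the order is unchanged.

The utility of the $s$-th ad, divided by her weight, is $U=r_s(\sigma_s-\beta_{s+1})$. For every $u$,
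$$\sigma_s-\beta_u=(1-\mu_u)(\sigma_s-\sigma_u)+\mu_u(\sigma_s-\beta_{u+1}).\tag{2}$$

Moving down to position $t>s$ yields $r_s\mu_{s+1}\cdots\mu_t(\sigma_s-\beta_{t+1})$. This is at most $U$, because the first term on the right of (2) is nonnegative for $u>s$.

Moving up to position $t<s$ yields $r_t(\sigma_s-\beta_t)$. The first term on the right of (2) is nonpositive for $u\le s$, so this is at most
$$r_t\mu_t\cdots\mu_s(\sigma_s-\beta_{s+1})=\lambda_{t-1}c_s\,U\le U.\qquad∎$$

**Proof of Theorem 3.** Let $n=\lfloor\log_{256}K\rfloor$, which we may assume is positive, and let $h_k=256^k$. For $k=1,\dots,n$, an ad of *type* $k$ has continuation probability $1-1/h_k$ and value $8^{-k}$. For $j=1,\dots,n$, instance $j$ contains:

- $K$ ads of each type $k\le j$;
- $4^{k-j}h_j$ ads of each type $k>j$.

Ads are indexed in order of type. Displaying $h_j$ ads of type $j$ shows that
$$\mathrm{OPT}_j\ge8^{-j}h_j^{-1/2}\cdot h_j(1-1/e)=(1-1/e)2^j.$$

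Fix a static rule. Let $k$ be the type with the highest true score, taking the lowest such type in case of ties. This type does not depend on $j$, and in every instance all its ads are ranked first. We claim that the truthful welfare satisfies
$$\mathrm{SW}_j\le3\cdot2^{\,j-|k-j|}.\tag{3}$$

*Case $k\le j$.* Type $k$ fills every slot. The numbers $C_s$ are at most $1$ and sum to at most $h_k$. Since $L_m\le2\sqrt m$, we get $\mathrm{SW}_j\le8^{-k}L_{h_k}\le2\cdot2^k$.

*Case $k=j+d$ with $d\ge1$.* Type $k$ fills the first $m=4^dh_j$ slots. They contribute at most
$$8^{-k}\cdot2\sqrt m=2\cdot2^{j-2d}\le2^{j-d}.$$
Every later slot has prominence at most $2^{-d}16^{-j}$. The ads of types above $j$ have total value at most $32^j\sum_{t\ge1}2^{-t}=32^j$. An ad $a$ of type at most $j$ has value at most $32^j(1-c_a)$, so by (1) these ads contribute at most $32^j$ to $\sum_sC_sv_{a_s}$. The later slots therefore contribute at most $2\cdot2^{j-d}$ to the welfare. This proves (3).

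Summing (3) gives $\sum_j2^{-j}\mathrm{SW}_j\le9$ for every static rule. For a randomized static rule, some $j$ therefore has $\mathbb E[\mathrm{SW}_j]\le9\cdot2^j/n$. The ratio is at least $(1-1/e)n/9\ge n/15$. Applying Lemma 4 to each draw gives the same bound on the pure PoA. ∎

**Proof of Theorem 4.** Let $h_0=0$ and $h_k=n^{2k}$ for $k\ge1$. *Block* $k$ consists of the slots $s$ with $h_{k-1}<s\le h_k$, and they have prominence $n^{1-k}$. Thus $L_{h_k}\le2n^{k+1}$.

For $k=1,\dots,n$, an ad of type $k$ has continuation probability $1-1/h_k$ and value $u_k=2^kn^{-k-1}$. For $j=1,\dots,n$, instance $j$ contains:

- $K$ ads of each type $k\le j$;
- $h_j$ ads of each type $k>j$.

Ads are indexed in order of type. Since $n^{1-j}h_ju_j=2^j$, displaying $h_j$ ads of type $j$ gives $\mathrm{OPT}_j\ge(1-1/e)2^j$.

Fix a deterministic rule and truthful bids. Let $p_k$ be the probability that $J$ lies in block $k$ in the allocation for instance $n$. Then $\sum_kp_k\le1$. In instance $j$, every type is still available at each of the first $h_j$ slots. These slots therefore receive the same types as in instance $n$.

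In instance $j$, a type $k\le j$ contributes:

- at most $u_kL_{h_{k-1}}\le2\cdot2^k/n$ before block $k$;
- at most $n^{1-k}u_kh_kp_k=2^kp_k$ inside block $k$;
- at most $n^{-k}u_kh_k=2^k/n$ after block $k$, by (1).

The types $k>j$ together contribute at most
$$\sum_{k>j}u_kL_{h_j}\le2^{j+1}\sum_{t\ge1}(2/n)^t\le8\cdot2^j/n.$$
Hence
$$\sum_{j=1}^n2^{-j}\mathrm{SW}_j\le\sum_{j=1}^n\Bigl(\frac8n+\sum_{k\le j}2^{k-j}\Bigl(p_k+\frac3n\Bigr)\Bigr)\le8+2(1+3)=16.$$
Averaging over the draw, some instance has ratio at least $(1-1/e)n/16\ge n/26$. ∎

## B Algorithms

**Proof of Lemma 3.** Condition on the value $v$ and the bid $b$ of ad $a$. Let $X(z)$ be the conditional expectation of $x_a(z,\mathbf b_{-a})$. Her equilibrium utility is at most $vX(b)$, while bidding $z<v$ would give her at least $(v-z)X(z)$. Hence $X(z)\le vX(b)/(v-z)$.

If $b<v/\eta$, then $v-v/\eta=v/e$ gives
$$\int_b^{v/\eta}X(z)\,dz\le vX(b)\bigl(1+\ln(1-b/v)\bigr)\le(v-b)X(b).$$
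Otherwise $I_a=0$, and $b\le v$. In both cases, her term of $\Phi(\mathbf b,\mathbf v/\eta)$ has conditional expectation at most $vX(b)$. Taking expectations and summing over the ads proves the first claim.

For the second claim, take $\mathbf b=\mathbf y=\mathbf v$ to bound the ratio. Take $\mathbf y=\mathbf v/\eta$, for which $\mathrm{OPT}(\mathbf y)=\mathrm{OPT}(\mathbf v)/\eta$, to bound the PoA. ∎

It remains to compare $\mathrm{OPT}(\mathbf y)$ with $\Phi(\mathbf b,\mathbf y)$ for fixed $\mathbf b$ and $\mathbf y$. Neither quantity changes if we replace $(q_a,b_a,y_a)$ by $(1,q_ab_a,q_ay_a)$, so we assume $q_a=1$. Let $(o_1,\dots,o_K)$ be an optimal allocation for $\mathbf y$, and let $C_i^*=\prod_{t<i}c_{o_t}$.

### AFFINE–SCORE rule

Write $w_a=c_a+R(1-c_a)$. For a sequence $\pi=(a_1,\dots,a_m)$ of any length, let
$$W(\pi)=\sum_s\Lambda_sC_sw_{a_s}.$$

**Lemma 5.** *We have $W(\pi)=\mathbb E[g(\pi)]$, where $g(\pi)=L_m$ if no ad of $\pi$ stops and $g(\pi)=f_J(R)$ otherwise. If $\pi$ and $\pi'$ order the same set of ads, then $W(\pi')\le\rho(R)W(\pi)$.*

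**Proof.** The first claim follows from
$$C_sw_{a_s}=\Pr[J>s]+R\Pr[J=s].$$
For the second, use the same coins for both orders. If no ad stops, then $g(\pi')=g(\pi)$. Otherwise both numbers belong to $\{f_1(R),\dots,f_{K+1}(R)\}$, so $g(\pi')\le\rho(R)g(\pi)$. ∎

For $\tau>0$, define
$$B_\tau=\{a:b_a>\tau w_a\},\qquad Y_\tau=\{a:y_a>\tau w_a\}.$$
Let $\pi_\tau$ list $B_\tau$ in the order in which the auction ranks it, followed by $Y_\tau\setminus B_\tau$ in index order.

**Lemma 6.** *Under AFFINE–SCORE$(R)$, we have $\int_0^\infty W(\pi_\tau)\,d\tau\le\Phi(\mathbf b,\mathbf y)$.*

**Proof.** The set $B_\tau$ is a prefix of the auction's ranking. So an ad $a\in B_\tau$ contributes $w_ax_a(\mathbf b)$ to $W(\pi_\tau)$. Integrating over $\tau<b_a/w_a$ gives $b_ax_a(\mathbf b)$.

Now let $a\in Y_\tau\setminus B_\tau$. Her reach in $\pi_\tau$ is at most the reach she would have immediately after $B_\tau$. Except at the finitely many $\tau$ that equal a score, the latter is $x_a(\tau w_a,\mathbf b_{-a})$. Multiply by $w_a$, integrate over $b_a/w_a\le\tau<y_a/w_a$, and substitute $z=\tau w_a$. The result is $I_a$. ∎

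**Proof of Theorem 5.** Since $y_a=\int_0^\infty w_a\mathbf 1[a\in Y_\tau]\,d\tau$, we have
$$\mathrm{OPT}(\mathbf y)=\int_0^\infty\sum_{i:\,o_i\in Y_\tau}\Lambda_iC_i^*w_{o_i}\,d\tau.\tag{4}$$
Fix $\tau$. Delete from the optimal allocation the ads outside $Y_\tau$ and move the others up, which does not decrease their reaches. Then append the remaining ads of $B_\tau\cup Y_\tau$.

The resulting sequence $\pi'$ orders the same set as $\pi_\tau$. By Lemma 5, the integrand in (4) is at most $W(\pi')\le\rho(R)W(\pi_\tau)$. Lemma 6 then gives $\mathrm{OPT}(\mathbf y)\le\rho(R)\Phi(\mathbf b,\mathbf y)$.

The upper bounds follow from Lemma 3, and the lower bounds from Theorem 1. ∎

### SLOT–SCORE rule

**Proof of Theorem 6.** Put $\gamma=\sqrt L$. Let $(a_1,\dots,a_K)$ be the auction's allocation at bids $\mathbf b$, and let $C_s$ and $J$ refer to it. Let $\sigma_s$ be the winning score in slot $s$, and put $\sigma_\infty=0$. As $s$ grows, the weights do not decrease and the set of candidates shrinks. Hence $\sigma_1\ge\sigma_2\ge\cdots$.

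Define
$$G=\sum_{s\le K}\Lambda_sC_s\sigma_s,\qquad H=\sum_{s\le K}C_s(1-c_{a_s})\sigma_s=\mathbb E[\sigma_J].$$
Since $b_{a_s}=\sigma_sw_s(c_{a_s})$,
$$\sum_ab_ax_a(\mathbf b)=G+\gamma H.\tag{5}$$

*Bound for one ad.* Fix $i\le K$ and write $a=o_i$. Let $m_i$ be the smaller of $i$ and the slot that the auction gives to $a$, with $m_i=i$ if it gives her none. For $s\le m_i$, put $z_s=\sigma_sw_s(c_a)$. Ad $a$ is a candidate for slot $s$, so $z_s\ge b_a$.

Suppose she bids $z>z_s$ instead. The auction runs as before until she is placed, and she is placed in slot $s$ at the latest. Therefore
$$x_a(z,\mathbf b_{-a})\ge\Lambda_sC_s\ge\Lambda_iC_s.\tag{6}$$

Let $S=\min\{m_i,J\}$. We claim that, for every $z\ge0$,
$$\Lambda_i\Pr[z>z_S]\le x_a(z,\mathbf b_{-a}).\tag{7}$$
If no $s\le m_i$ has $z>z_s$, the left side is $0$. Otherwise take the least such $s$. The event $z>z_S$ implies $J\ge s$, which has probability $C_s$, so (6) gives (7).

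Since $z_S\ge b_a$, we always have
$$y_a\le z_S+\int_{b_a}^{\max\{b_a,y_a\}}\mathbf 1[z>z_S]\,dz.$$
Taking expectations and using (7) gives $\Lambda_iy_a\le\mathbb E[\Lambda_iz_S]+I_a$.

Next, $\Lambda_i\le\Lambda_S$ and $\sigma_S\le\sigma_1$ imply
$$\Lambda_iz_S\le\Lambda_i\sigma_S+\gamma(1-c_a)\sigma_1.$$
Splitting on whether $J\ge m_i$ gives $\mathbb E[\sigma_S]\le C_{m_i}\sigma_{m_i}+H$. Since $\Lambda_i\le\Lambda_{m_i}$, we obtain
$$\Lambda_iy_{o_i}\le I_{o_i}+\Lambda_{m_i}C_{m_i}\sigma_{m_i}+\Lambda_iH+\gamma(1-c_{o_i})\sigma_1.\tag{8}$$

*Summation.* Multiply (8) by $C_i^*\le1$ and sum over $i$. A slot $s$ can equal $m_i$ only if $i=s$ or $o_i=a_s$, so it occurs at most twice. The last terms sum to at most $\gamma\sigma_1\le\gamma G$, by (1) applied to the optimal allocation. Using $L=\gamma^2$ and (5),
$$\mathrm{OPT}(\mathbf y)\le\sum_aI_a+(\gamma+2)G+\gamma^2H\le(\gamma+2)\,\Phi(\mathbf b,\mathbf y).$$
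Lemma 3 gives the first claim.

If $L\le K^{2/3}$, then $\gamma+2\le K^{1/3}+2$. Otherwise Lemma 1 gives $\rho(L)\le K/L+1<K^{1/3}+1$, and Theorem 5 applies. ∎

### RANDOM–SCORE rule

**Proof of Theorem 7.** For each possible draw $R$, let
$$V_R(\mathbf y)=\sum_{R\le i<2R,\ i\le K}\Lambda_iC_i^*y_{o_i}.$$
These $n$ quantities sum to $\mathrm{OPT}(\mathbf y)$. We show that, under AFFINE–SCORE$(R)$ and for all bids,
$$V_R(\mathbf y)\le2\,\Phi(\mathbf b,\mathbf y).\tag{9}$$

Write $V_R(\mathbf y)$ as an integral as in (4), and fix $\tau$. Let $\pi'$ be the sequence of the ads $o_i\in Y_\tau$ with $R\le i<2R$, and let $m\le R$ be its length. Let $Z=m$ if no ad of $\pi'$ stops, and $Z=t-1+R$ if the first one that stops is its $t$-th ad.

The ads of $\pi'$ have prominence at most $\Lambda_R$ in the optimal allocation, and deleting the other ads does not decrease their continuation products. By the calculation in Lemma 5, the integrand is therefore at most $\Lambda_R\mathbb E[Z]$.

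Use the same coins for $\pi'$ and for $\pi_\tau$, which contains every ad of $\pi'$. There are two cases.

- If no ad of $\pi_\tau$ stops, then $\Lambda_RZ=m\Lambda_R\le L_m\le g(\pi_\tau)$.
- Otherwise $g(\pi_\tau)=f_j(R)$ for some $j$. If $j\le R$, then $f_j(R)\ge R\Lambda_j\ge R\Lambda_R$. If $j>R$, then $f_j(R)\ge L_R\ge R\Lambda_R$. Since $Z\le2R$, we get $\Lambda_RZ\le2g(\pi_\tau)$.

So the integrand is at most $2W(\pi_\tau)$, and Lemma 6 gives (9).

Taking $\mathbf b=\mathbf y=\mathbf v$ and averaging (9) over $R$ bounds the ratio by $2n$.

For the PoA, use the same optimal allocation for $\mathbf v$ and $\mathbf v/\eta$. The draw is independent of the values, so (9) and Lemma 3, applied after each draw, give
$$\mathbb E_{\mathbf v}[V_R(\mathbf v)]\le2\eta\,\mathbb E[\mathrm{SW}\mid R].$$
Summing over the $n$ equally likely draws gives $\mathbb E[\mathrm{OPT}]\le2\eta n\,\mathbb E[\mathrm{SW}]$. ∎
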